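# Optimal deterministic complexity of DC optimization with convex subproblems on Hadamard manifolds of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Hadamard manifold, the subproblems of the classical difference-of-convex (DC) algorithm need not be convex. The Busemann DC algorithm of Ferreira, Gonçalves, Louzeiro, Németh and Zhu makes them convex. We determine what this convexity costs. We minimize $g-h$ when the curvature lies in $[-1,0]$, the domain of $g$ lies in a unit ball, $h$ is $1$-Lipschitz and the initial suboptimality is at most one. Criticality is measured by the DC gap, and no strong convexity is assumed. The classical algorithm reaches gap $\varepsilon$ in $O(\varepsilon^{-1})$ iterations. We show that the Busemann algorithm needs $\Theta(\varepsilon^{-2})$ iterations in the worst case, and that a truncated variant needs $O(\varepsilon^{-3/2})$. Our main result is that no better dimension-free bound exists. On an explicit homogeneous manifold of dimension polynomial in $1/\varepsilon$, every deterministic method needs $\Omega(\varepsilon^{-3/2})$ queries, even if one query minimizes exactly the sum of $g$ and any finite convex function. On positive definite matrices of polynomial size, the same model requires $\Omega(\varepsilon^{-7/5}/\ln(1/\varepsilon))$ queries, so the Euclidean rate is unattainable there too.

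## 1 Introduction

The difference-of-convex algorithm (DCA) minimizes $\phi=g-h$, with $g$ and $h$ convex, by repeatedly replacing $h$ with an affine minorant. In Euclidean space it has two attractive features. Its subproblems are convex, and after $O(\varepsilon^{-1})$ of them it finds a point at which a subgradient of $h$ is an $\varepsilon$-subgradient of $g$ [1, 18]. This rate needs neither smoothness nor strong convexity. The corresponding measure of criticality is known as the DC gap; see [14].

On Hadamard manifolds the two features separate. The classical Riemannian DCA (CR-DCA) of Bergmann, Ferreira, Santos and Souza [3] linearizes $h$ through the inverse exponential map. It keeps the Euclidean rate, but the linearization is not affine [12], and the subproblems may be nonconvex. Ferreira, Gonçalves, Louzeiro, Németh and Zhu [9] characterized subgradients by concave supports made of Busemann functions. They obtained the Busemann DCA (B-DCA), whose subproblems are convex, and bounded its step lengths when $g$ and $h$ are strongly convex. In several of their experiments, B-DCA takes more outer iterations than CR-DCA. This raises the question of whether a better choice of convex subproblems could recover the Euclidean rate.

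The lower bounds known to us do not address this question. Those in [1, 10] concern the Euclidean DCA itself. Curvature-dependent lower bounds were initiated by Hamilton and Moitra [11] and developed by Criscitiello and Boumal [8]. For Lipschitz convex minimization on hyperbolic space, they were recently made tight by Wu et al. [17] and by Criscitiello [7]. These results count the first-order queries needed to solve one convex problem. Here an entire convex problem counts as a single query.

In this paper we answer the question in the negative for deterministic methods and find the optimal exponent. Under assumptions (A1)–(A3) of Section 2.3, the dimension-free worst-case bounds for reaching DC gap $\varepsilon$ are as follows.

| Method | Subproblems | Iterations or queries | Reference |
|---|---|---|---|
| CR-DCA | possibly nonconvex | $O(\varepsilon^{-1})$ | Theorem 6 |
| B-DCA | convex | $\Theta(\varepsilon^{-2})$ | Theorems 6 and 7 |
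| Truncated B-DCA | convex | $O(\varepsilon^{-3/2})$ | Theorem 6 |
| Any deterministic method | convex | $\Omega(\varepsilon^{-3/2})$ | Theorem 13 |
| Any deterministic method, on positive definite matrices | convex | $\Omega(\varepsilon^{-7/5}/\ln(1/\varepsilon))$ | Theorem 14 |

The last two rows are the main contribution. In [7, 17], curvature multiplies the Euclidean complexity by a factor that is bounded on unit balls. Here it changes the exponent of $\varepsilon$, already on a unit ball.

Informally, the mechanism is the following. When two geodesics leave a flat submanifold as mirror images, their midpoint at time $r$ lags behind its Euclidean position by an amount of order $r^3$. Descent with slope $\varepsilon$ along a hidden geodesic of unit length therefore need only appear in the flat as a gain of order $\max_{r\ge0}(\varepsilon r-r^3)\asymp\varepsilon^{3/2}$. The main difficulty is to make such a geodesic available at *every* point that a method might return, without changing any earlier answer. We achieve this with an explicit convex function on a hyperbolic sector and a chain of hidden coordinates.

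Resisting oracles and chains of hidden coordinates are classical [6, 13]. A third-order obstruction to affine behavior of convex functions on hyperbolic space appears in [8, Proposition 55]. Reflections are used in the lower bound of [7], and the Lipschitz envelopes of [2] are used in that of [17].

Section 2 collects the geometric background and defines the query model. Section 3 proves the upper bounds and the lower bound for B-DCA. Section 4 constructs convex functions with a hidden descent direction, and Section 5 derives the general lower bounds. Section 6 lists what remains open, and the Appendix treats positive definite matrices.

### 1.1 Notation

We write $t_+=\max\{t,0\}$, and $\mathbb B(p,r)$ for a closed ball. The indicator of a set equals $0$ on the set and $+\infty$ elsewhere. Convex means geodesically convex, and lsc means lower semicontinuous. A function defined on a closed totally geodesic submanifold is extended by $+\infty$ unless stated otherwise. Vectors and covectors are identified through the metric.

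The manifold of $\nu\times\nu$ symmetric positive definite matrices, with metric $\operatorname{tr}(X^{-1}UX^{-1}V)$, is denoted by $\mathcal P(\nu)$. It is a Hadamard manifold with sectional curvature in $[-1,0]$.

## 2 Background on Hadamard manifolds

We recall a few standard facts; see [5, 15] and [9, Sections 2 and 3]. Let $\mathbb M$ be a Hadamard manifold with distance $d$. The function $d$ is jointly convex. A vector $s\in T_q\mathbb M$ belongs to $\partial f(q)$ if $f(p)\ge f(q)+\langle s,\log_qp\rangle$ for all $p$. For finite convex $f$, the set $\partial f(q)$ is nonempty, compact and convex, and its support function is the directional derivative of $f$ at $q$.

If the curvature lies in $[-1,0]$ and $r=d(\cdot,q)$, the Hessian comparison theorem gives

$$
\mathrm{Id}\preceq \operatorname{Hess}\tfrac12r^2\preceq (r\coth r)\,\mathrm{Id},\qquad r\coth r\le\min\{1+r,\ 1+r^2/3\}.\tag{1}
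$$

For $s\ne0$ and $\hat s=s/\|s\|$, the Busemann function

$$
B_{q,s}(p)=\lim_{t\to\infty}\big(d(p,\exp_q(t\hat s))-t\big)=\lim_{t\to\infty}\frac{d^2(p,\exp_q(t\hat s))-t^2}{2t}\tag{2}
$$

is convex and $1$-Lipschitz.

### 2.1 Basic results on the hyperbolic plane

We represent $\mathbb H^2$ by coordinates $(\rho,u)$ with metric $\mathrm d\rho^2+\mathrm e^{2\rho}\mathrm du^2$. The *axis* is the geodesic $\gamma(\rho)=(\rho,0)$, and $o=\gamma(0)$. A function or set is *even* if it is invariant under $u\mapsto-u$. If $r=d(p,q)$ and $\vartheta$ is the angle between $s$ and $\log_qp$, then

$$
B_{q,s}(p)=\ln(\cosh r-\cos\vartheta\,\sinh r).\tag{3}
$$

The distance $D$ to the geodesic $\{u=u_0\}$ satisfies $\sinh D=\mathrm e^\rho|u-u_0|$.

### 2.2 Basic results on a family of warped products

Let $E$ be a Euclidean space, and let $\rho_1,\dots,\rho_n$ be linear forms on $E$ of norm one with $\langle\rho_i,\rho_j\rangle\ge0$. Consider

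$$
W=E\times(\mathbb R^n)^n\quad\text{with metric}\quad \|\mathrm dx\|^2+\sum_{j=1}^n\mathrm e^{2\rho_j(x)}\|\mathrm du_j\|^2 .
$$

Put $\Sigma=\{u=0\}$, which we identify with $E$. For an index $k$ and a unit vector $e\in\mathbb R^n$, put

$$
W_{k,e}=\{(x,u):\ u_k\in\mathbb Re,\ \ u_j=0\text{ for }j\ne k\}.
$$

**Lemma 1.** $W$ is a homogeneous Hadamard manifold with curvature in $[-1,0]$. The submanifolds $\Sigma$ and $W_{k,e}$ are totally geodesic, and $W_{k,e}=\mathbb H^2\times\ker\rho_k$ isometrically, with $\rho=\rho_k$. A linear form $\lambda(x)$ is convex on $W$ if $\langle\lambda,\rho_j\rangle\ge0$ for all $j$.

*Proof.* Translations in $u$ and the maps $(x,u_j)\mapsto(x+v,\mathrm e^{-\rho_j(v)}u_j)$ are isometries. Hence $W$ is homogeneous, and so complete. Orthogonal transformations of each $u_j$ are also isometries. Both submanifolds are fixed sets of such transformations, so they are totally geodesic. The splitting of $W_{k,e}$ can be read off the metric.

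Let $f_\alpha$ be the unit coordinate vectors of the fibers at the origin, with $f_\alpha$ in fiber $j(\alpha)$. The curvature operator commutes with sign changes of the fiber coordinates. It therefore preserves each of $\Lambda^2E$, $E\wedge f_\alpha$ and $\mathbb Rf_\alpha\wedge f_\beta$. By the warped product formulas [4], its quadratic form vanishes on $\Lambda^2E$, equals $-\rho_{j(\alpha)}(v)^2$ at $v\wedge f_\alpha$, and equals $-\langle\rho_{j(\alpha)},\rho_{j(\beta)}\rangle$ at $f_\alpha\wedge f_\beta$. Thus its eigenvalues lie in $[-1,0]$.

Finally, the geodesic equation gives $\frac{\mathrm d^2}{\mathrm dt^2}\lambda(x)=\sum_j\langle\lambda,\rho_j\rangle\,\mathrm e^{2\rho_j(x)}\|\dot u_j\|^2$, which proves the last claim. ∎

The reflection $u\mapsto-u$ of $W_{k,e}$ has fixed set $\Sigma$. The next lemma shows that even extensions preserve subgradients.

**Lemma 2.** Let $f:W_{k,e}\to\mathbb R\cup\{+\infty\}$ be convex and even. If $s\in T_x\Sigma$ is a subgradient of $f|_\Sigma$ at $x\in\Sigma\cap\operatorname{dom}f$, then $s\in\partial f(x)$.

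*Proof.* Let $p\in\operatorname{dom}f$ and $p_\lambda=\exp_x(\lambda\log_xp)$ for $0<\lambda\le1$. The midpoint $x_\lambda$ of $p_\lambda$ and its mirror image is the projection of $p_\lambda$ onto $\Sigma$. The differential of this projection at $x$ is the orthogonal projection onto $T_x\Sigma$. Hence

$$
\lambda\langle s,\log_xp\rangle+o(\lambda)=\langle s,x_\lambda-x\rangle\le f(x_\lambda)-f(x)\le f(p_\lambda)-f(x)\le\lambda(f(p)-f(x)).
$$

Divide by $\lambda$ and let $\lambda\to0$. ∎

### 2.3 Approximate critical points and convex subproblems

An *instance* $(g,h,p_0)$ of the problem of minimizing $\phi=g-h$ on $\mathbb M$ is required to satisfy the following assumptions.

- **(A1)** $\mathbb M$ is a Hadamard manifold with sectional curvature in $[-1,0]$.
- **(A2)** $g:\mathbb M\to\mathbb R\cup\{+\infty\}$ is convex and lsc, with $p_0\in\operatorname{dom}g\subset\mathbb B(p_0,1)$. The function $h:\mathbb M\to\mathbb R$ is convex and $1$-Lipschitz.
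- **(A3)** $\phi(p_0)-\inf\phi\le1$.

**Definition 3.** For $p\in\operatorname{dom}g$ and $s\in T_p\mathbb M$, set

$$
\operatorname{gap}_g(p,s)=\sup_{z\in\mathbb M}\{g(p)+\langle s,\log_pz\rangle-g(z)\}.
$$

A point $p$ is *$\varepsilon$-critical* if $p\in\operatorname{dom}g$ and $\operatorname{gap}_g(p,s)\le\varepsilon$ for some $s\in\partial h(p)$.

For $\varepsilon=0$, this is the condition $\partial g(p)\cap\partial h(p)\neq\varnothing$ used in [3, 9].

**Definition 4.** A *method* is a deterministic procedure that knows $\mathbb M$, $p_0$ and $\varepsilon$, makes adaptive queries of the following two kinds, and returns a point of $\mathbb M$.

- **(Q1)** It submits any $p\in\mathbb M$ and receives $g(p)$, $h(p)$ and the set $\partial h(p)$.
- **(Q2)** It submits any convex $\psi:\mathbb M\to\mathbb R$ and receives a minimizer of $g+\psi$.

Computation between queries is unrestricted. The method *succeeds* if it returns an $\varepsilon$-critical point for every instance, whichever minimizers it receives.

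The function $\psi$ need not majorize $-h$, and it may depend on the whole history. The model thus allows proximal and bundle subproblems, line searches and extrapolation.

## 3 Busemann functions and their truncations in DC optimization

In this section we compare three models for $-h$. The third comes from stopping the second limit in (2) at a finite time and subtracting most of the resulting Hessian. For $t>0$, define

$$
B^t_{q,s}(p)=\frac{d^2(p,\exp_q(t\hat s))-t^2-2\ln\cosh d(p,q)}{2t}.
$$

Then $B^t_{q,s}\to B_{q,s}$ as $t\to\infty$. Without the last term, this is the model in the proximal method of Souza and Oliveira [16].

**Lemma 5.** Assume (A1). Then $B^t_{q,s}$ is convex. With $l=\langle\hat s,\log_qp\rangle$ and $r=d(p,q)$,

$$
0\le B_{q,s}(p)+l\le \tfrac12r^2,\qquad B^t_{q,s}(p)+l\ge0,\qquad B^t_{q,s}(p)+l\le\tfrac34t^3\ \text{ if }r\le t .
$$

*Proof.* The Hessian of $\ln\cosh d(\cdot,q)$ has radial eigenvalue $\cosh^{-2}r$. By (1), its other eigenvalues are at most $\tanh r\coth r=1$. Convexity now follows from the lower bound in (1).

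Integrating (1) along the geodesic from $q$ to $p$ gives

$$
d^2(p,\exp_q(t\hat s))-t^2=-2tl+(1+\omega)r^2,\qquad 0\le\omega\le\min\{t+r,\ (t+r)^2/3\}.
$$

Dividing by $2t$ and letting $t\to\infty$ proves the first assertion. The other two follow from $r^2-r^4/6\le2\ln\cosh r\le r^2$, since $\frac23+\frac1{12}=\frac34$. ∎

### 3.1 The truncated Busemann DC algorithm

For $0<\varepsilon\le1$, the three algorithms use the following models $\psi_k$ and thresholds $\Delta$. We set $\psi_k=0$ if $s_k=0$.

| Algorithm | $\psi_k$ | $\Delta$ |
|---|---|---|
| CR-DCA [3] | $-\langle s_k,\log_{p_k}(\cdot)\rangle$ | $\varepsilon$ |
| B-DCA [9] | $\Vert s_k\Vert B_{p_k,s_k}$ | $\varepsilon^2/8$ |
| Truncated B-DCA | $\Vert s_k\Vert B^t_{p_k,s_k}$, with $t=\sqrt\varepsilon/2$ | $\varepsilon^{3/2}/7$ |

> **Algorithm 1.**
>
> **Step 0.** Start from $p_0$ with $k=0$.
>
> **Step 1.** Choose $s_k\in\partial h(p_k)$, and let $p_{k+1}$ minimize $g+\psi_k$.
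>
> **Step 2.** If $g(p_k)-g(p_{k+1})-\psi_k(p_{k+1})\le\Delta$, return $p_k$. Otherwise increase $k$ by one and repeat Step 1.

The last two variants are methods in the sense of Definition 4. They use two queries per iteration, plus one initial query. For CR-DCA, the next proof is the Euclidean argument of [1, 18].

**Theorem 6.** Under (A1)–(A3), each variant returns an $\varepsilon$-critical point after at most $1+1/\Delta$ iterations.

*Proof.* The subproblems have solutions, since $g$ is lsc with bounded domain. By Lemma 5, $h\ge h(p_k)-\psi_k$. So $\phi$ decreases by more than $\Delta$ at every iteration that does not stop, and (A3) bounds the number of iterations.

It remains to show that the algorithm does not stop if $\operatorname{gap}_g(p_k,s_k)>\varepsilon$. Take $z$ with $g(p_k)+\langle s_k,\log_{p_k}z\rangle-g(z)>\varepsilon$, and let $z_\lambda=\exp_{p_k}(\lambda\log_{p_k}z)$ for $0<\lambda\le1$. Then $d(p_k,z_\lambda)\le2\lambda$, and convexity gives

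$$
g(p_k)+\langle s_k,\log_{p_k}z_\lambda\rangle-g(z_\lambda)>\lambda\varepsilon .
$$

Choose $\lambda=1$, $\varepsilon/4$ and $t/2$, respectively. By Lemma 5 and $\|s_k\|\le1$, the quantity $g(p_k)-g(z_\lambda)-\psi_k(z_\lambda)$ exceeds $\varepsilon$, $\varepsilon^2/8$ and $\frac5{32}\varepsilon^{3/2}$, respectively. In each case it exceeds $\Delta$. ∎

### 3.2 A worst-case example for the Busemann DC algorithm

We now show that the bound for B-DCA is attained, whatever stopping rule is used.

**Theorem 7.** There is an absolute constant $c>0$ with the following property. For all small $\varepsilon>0$, there is an instance on $\mathbb H^2\times\mathbb R^K$, with $K=O(1/\varepsilon)$, for which the first $c\varepsilon^{-2}$ iterates of B-DCA are uniquely determined and none is $\varepsilon$-critical.

*Proof.* Put $\eta=50\varepsilon$ and $K=\lfloor1/(4\eta)\rfloor$. Write points of $\mathbb R^K$ as $\sqrt\eta\,y$. Let $p_0=(o,0)$, and let $g$ be the indicator of $\gamma([-\frac12,\frac12])\times\sqrt\eta\,[0,1]^K$.

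Let $\beta_b$ be the Busemann function of the axis with $\beta_b(\gamma(\rho))=(-1)^b\rho$, and let $D$ be the distance to $\{u=-\eta/4\}$. For thresholds $\theta_b\in[\frac15,\frac14]$ to be chosen, define

$$
h=D-\eta\sum_{r=1}^Ky_r+\eta\max_{1\le b\le K}\Big\{4\sum_{r<b}(2y_r-1)+\beta_b+(\beta_b+2y_b-\theta_b)_+\Big\}.
$$

This function is convex and $5$-Lipschitz.

Say that a feasible point is in *phase* $b$ if $y_r=1$ for $r<b$ and $y_r=0$ for $r\ge b$. At such a point, the $b$-th term of the maximum is at least $4(b-1)-\frac12$, and every other term is at most $4(b-2)+3$. Hence $h$ is differentiable there if $\beta_b\ne\theta_b$.

By (2), the Busemann model on the product is the sum of the Busemann model on $\mathbb H^2$ and the linear model on $\mathbb R^K$. The signs of $\partial h/\partial y_r$ show that the next iterate stays in phase $b$ if $\beta_b<\theta_b$, and passes to phase $b+1$ if $\beta_b>\theta_b$.

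Orient the axis so that $\beta_b$ increases. On the feasible segment, $\operatorname{grad}D$ is a unit vector whose axial component has size at most $\eta/2$. So the $\mathbb H^2$-part of $\operatorname{grad}h$ has axial component in $[\eta/2,5\eta/2]$ and normal component at least $\sqrt{1-\eta^2/4}$. Along the axis, (3) is minimized at the displacement $r$ with $\sinh r=\cot\vartheta$. Each iteration therefore increases $\beta_b$ by an amount between $\eta/4$ and $3\eta$.

Until $\beta_b$ reaches $\theta_b$ in phase $b$, the iteration does not depend on $\theta_b,\dots,\theta_K$. We may thus choose the thresholds successively so that $\beta_b\neq\theta_b$ at all iterates of phase $b$. Every phase starts with $\beta_b\le0$, so it contains at least $1/(15\eta)$ iterates.

Consider an iterate in a phase $b\le K$. If $\beta_b<\theta_b$, moving to the end of the segment shows that the gap is at least $\eta/8$. If $\beta_b>\theta_b$, raising $y_b$ to $1$ shows that it is at least $\eta$. Dividing $h$ by $5$ leaves the iterates unchanged and gives (A1)–(A3). The first $K/(15\eta)$ iterates then have gap at least $\eta/40>\varepsilon$. ∎

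## 4 Convex functions with a hidden descent direction

In this section we construct a convex function on $\Sigma$ together with many even convex extensions. From now on, $0<\eta\le10^{-7}$.

### 4.1 A convex function on a hyperbolic sector

Identify $\mathbb H^2$ with the Poincaré disc, with coordinates $\xi=(\xi_1,\xi_2)$, so that $\gamma(\rho)=(\tanh(\rho/2),0)$. Consider the convex sector of half-angle $\pi/3$,

$$
S=\{|\xi_2|\le\sqrt3\,\xi_1\}\cap\mathbb B(o,\tfrac14),
$$

and let $z_*$ be the far endpoint of one of its two sides. Define

$$
F(\xi)=\operatorname{artanh}(2\xi_1),\qquad f(\tau)=F(\gamma(\tau)),\qquad \Lambda(\rho)=\rho+\langle\gamma'(\rho),\log_{\gamma(\rho)}z_*\rangle .
$$

The function $F$ agrees with its linearization at $o$ along both sides of $S$, but exceeds it to third order along the axis.

**Lemma 8.** $F$ is even, nonnegative and convex on $S$, and $F(z_*)=\frac18$. Moreover,

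$$
f'(\tau)=\frac1{1-3\sinh^2(\tau/2)},\qquad f(\tau)\ge\tau+\frac{\tau^3}4\qquad(0\le\tau\le\tfrac14),\tag{4}
$$

$$
\Lambda(\rho)\ge\frac18-\frac\eta{40}\qquad(\rho\le\eta).\tag{5}
$$

*Proof.* The metric is $\mathrm e^{2\varphi}\|\mathrm d\xi\|^2$, where $\partial_i\varphi=2\xi_i/(1-\|\xi\|^2)$. Its Christoffel symbols satisfy $\Gamma^1_{11}=-\Gamma^1_{22}=\partial_1\varphi$ and $\Gamma^1_{12}=\partial_2\varphi$. Hence, in these coordinates,

$$
\operatorname{Hess}F=\frac{4}{(1-4\xi_1^2)(1-\|\xi\|^2)}\begin{pmatrix}\xi_1\dfrac{3-4\xi_2^2}{1-4\xi_1^2}&-\xi_2\\[2mm]-\xi_2&\xi_1\end{pmatrix}.
$$

On $S$, the matrix has nonnegative diagonal and determinant $(3\xi_1^2-\xi_2^2)/(1-4\xi_1^2)\ge0$. Thus $F$ is convex. At $z_*$ we have $2\xi_1=\tanh\frac18$, so $F(z_*)=\frac18$. Differentiation gives the formula for $f'$, and therefore $f'(\tau)\ge1+\frac34\tau^2$.

Finally, $\Lambda(0)=\frac18$ and $\Lambda'=1-\operatorname{Hess}\frac12d^2(\cdot,z_*)(\gamma',\gamma')$. By (1), $\Lambda$ is nonincreasing, and $\Lambda'\ge-\frac13(\frac14+\eta)^2\ge-\frac1{40}$ on $[0,\eta]$. ∎

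We also need versions of $F$ that are finite everywhere and eventually linear along the axis.

**Lemma 9.** For $0\le\mu\le\frac1{100}$, there is an even convex function $G_\mu:\mathbb H^2\to\mathbb R$ such that

$$
G_\mu(z_*)\le\frac{1-\mu}8+\mu\sqrt{2\mu},\qquad \rho\le G_\mu(\gamma(\rho))\le|\rho|+\mu\sqrt{2\mu}\quad(\rho\in\mathbb R),
$$

and $G_\mu(\gamma(\rho))=\rho$ for $\rho\ge\sqrt{2\mu}$.

*Proof.* By (4), the function $\tau-(1-\mu)f(\tau)$ attains its maximum $c_\mu$ over $[0,\frac14]$ at the point $\tau_\mu$ with $3\sinh^2(\tau_\mu/2)=\mu$. We have $\tau_\mu\le\sqrt{2\mu}$ and $c_\mu\le\mu\tau_\mu$. Set

$$
G_\mu(P)=c_\mu+\min_{Q\in S}\{(1-\mu)F(Q)+d(P,Q)\}.
$$

This function is even, and it is convex because $d$ is jointly convex. The choices $Q=z_*$ and $Q=o$ give the two upper bounds.

For $P=\gamma(\rho)$, the expression in braces is even and convex in $Q$, so it has a minimizer $\gamma(\tau)$ on the axis. Thus $G_\mu(\gamma(\rho))\ge c_\mu+(1-\mu)f(\tau)+\rho-\tau\ge\rho$. If $\rho\ge\tau_\mu$, the choice $Q=\gamma(\tau_\mu)$ gives equality. ∎

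### 4.2 A function on the flat and its extensions

We use two of the manifolds $W$, each with its own parameters $a$ and $m$.

- **Case I.** $E=\mathbb R^{n+1}$ has coordinates $x_0,\dots,x_n$ and metric $2\sum_{i=0}^n\mathrm dx_i^2$, and $\rho_j=x_0+x_j$. We set $a=0$ and $m=\lfloor\eta^{-1/2}/1280\rfloor$.
- **Case II.** $E=\mathbb R^n$ has the standard metric, and $\rho_j=x_j$, so that $W=(\mathbb H^{n+1})^n$. We set $x_0\equiv0$, $a=\eta^{1/5}$ and $m=\lfloor\eta^{-2/5}/160\rfloor$.

In both cases $(a+2\eta)^2m\le1$, and $x_0,\dots,x_n$ are convex on $W$ by Lemma 1. The index $j$ always ranges over $1,\dots,n$.

**Proposition 10.** In each case there is a function $g_0:\Sigma\to[0,+\infty]$ with $g_0(0)=0$ which has, for every $(k,e)$, an even, convex and lsc extension $g_{k,e}:W_{k,e}\to[0,+\infty]$, such that the following hold.

(i) The domain of $g_{k,e}$ lies in $\mathbb B(0,\frac12)$ in Case I, and in $\mathbb B(0,\frac14)$ in Case II.

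(ii) On $\operatorname{dom}g_0$ we have $x_j\ge0$, $\sum_jx_j\le\frac14$ and $g_0(x)-x_0\ge a\sum_jx_j-\eta/2$.

(iii) Let $x\in\operatorname{dom}g_0$ and $s=\mathrm dx_0+\sum_js_j\,\mathrm dx_j$, where $0\le s_j\le a+2\eta$ and at most $m$ of the $s_j$ are nonzero. If $x_k\le\eta/2$ and $s_k\ge a+\eta$, then $\operatorname{gap}_{g_{k,e}}(x,s)\ge\eta/16$.

*Proof in Case I.* Put $\delta=16\sqrt\eta$, so that $m\delta\le\frac1{80}$. Let $g_0$ be the indicator of

$$
C=\Big\{x\in\Sigma\cap\mathbb B(0,\tfrac12):\ x_j\ge0,\ \ \sum_jx_j\le\tfrac14,\ \ x_0+2\eta\sum_j(x_j-\delta)_+\le\tfrac\eta2\Big\}.
$$

Property (ii) is immediate.

On $W_{k,e}$, use the product coordinates $P\in\mathbb H^2$, $v=x_k-x_0$ and $(x_j)_{j\ne k}$. The functions $v$ and $x_j$, for $j\ne k$, are affine. We have $x_0=(\rho-v)/2$ and $x_k=(\rho+v)/2$, where $\rho=\rho(P)$. Put $U=2\eta\sum_{j\ne k}(x_j-\delta)_+$. Let $g_{k,e}$ be the indicator of the set $\widehat C$ of points of $W_{k,e}\cap\mathbb B(0,\frac12)$ satisfying

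$$
x_j\ge0\ \ (j\ne k),\qquad B_{o,\gamma'(0)}(P)\le v,\qquad\sum_jx_j\le\tfrac14,\tag{6}
$$

$$
\tfrac12(G_0(P)-v)+U\le\tfrac\eta2,\tag{7}
$$

$$
\tfrac12(G_{8\eta}(P)-v)+U+2\eta(x_k-\delta)\le\tfrac\eta2.\tag{8}
$$

This set is compact, convex and even, and (i) holds. For $\mu=8\eta$, the constants in Lemma 9 are $\sqrt{2\mu}=\delta/4$ and $\mu\sqrt{2\mu}=2\eta\delta$.

We first check that $\widehat C\cap\Sigma=C$. On $\Sigma$, the middle condition in (6) reads $-\rho\le v$, that is, $x_k\ge0$. Since $G_\mu(\gamma(\rho))\ge\rho$, conditions (7) and (8) imply the last inequality defining $C$. Hence $\widehat C\cap\Sigma\subset C$.

Conversely, let $x\in C$. Then $U+2\eta x_k\le2\eta\sum_jx_j\le\eta/2$. Put $A=\frac12(|\rho|-v)=\max\{x_0,-x_k\}$. We have $A+U\le\eta/2$, which is (7). If $\rho\ge\delta/4$, then $G_{8\eta}(P)=\rho$, and (8) follows from the definition of $C$. If $\rho<\delta/4$, the left side of (8) is at most

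$$
A+U+2\eta x_k-\eta\delta .
$$

For $x_k\le\delta/2$, this is at most $A+U\le\eta/2$. For $x_k>\delta/2$, we have $x_0=\rho-x_k<0$ and hence $A<0$, so it is at most $U+2\eta x_k\le\eta/2$. Thus $x\in\widehat C$.

Next, let $z$ be the point with $P=z_*$, $v=\frac18-\eta$ and $x_j=0$ for $j\neq k$. It lies in $\mathbb B(0,\frac12)$. It satisfies (6), because $\rho(z_*)\le\frac14$ and, by (3),

$$
B_{o,\gamma'(0)}(z_*)=\ln(\cosh\tfrac14-\tfrac12\sinh\tfrac14)<0.
$$

By Lemma 9, the left sides of (7) and (8) at $z$ are at most $\eta/2$ and $\eta\delta+2\eta(\frac14-\delta)$, respectively. So $z\in\widehat C$.

Finally, take $x$ and $s$ as in (iii). At $x$ we have $\rho=x_0+x_k\le\eta$. The product structure gives

$$
\langle s,\log_xz\rangle=\frac{\Lambda(\rho)-\frac18+\eta}2+s_k\,\frac{\Lambda(\rho)+\frac18-\eta}2-\Big(x_0+\sum_js_jx_j\Big).
$$

By (5), the first term is at least $\eta/2-\eta/80$ and the second is at least $\eta/10$. By the definition of $C$, the expression in parentheses is at most $\eta/2+2\eta m\delta\le\eta/2+\eta/40$. Therefore $\langle s,\log_xz\rangle\ge\eta/16$.

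*Proof in Case II.* Let $g_0(x)=a\sum_jf(x_j)$ on $\{x_j\ge0,\ \sum_jx_j\le\frac14\}$, and $g_0=+\infty$ elsewhere. In the product coordinates $(P,(x_j)_{j\ne k})$ of $W_{k,e}$, where $x_k=\rho(P)$, define

$$
g_{k,e}=aF(P)+a\sum_{j\ne k}f(x_j)
$$

at the points of $\mathbb B(0,\frac14)$ with $P\in S$, $x_j\ge0$ for $j\ne k$, and $\sum_jx_j\le\frac14$. Set $g_{k,e}=+\infty$ elsewhere. By Lemma 8, this is an even, convex and lsc extension of $g_0$, and (i) and (ii) hold.

For (iii), testing the gap at $z=(z_*,0)$ gives

$$
\operatorname{gap}_{g_{k,e}}(x,s)\ge s_k\Lambda(x_k)-\frac a8-\sum_j\big(s_jx_j-af(x_j)\big).
$$

By (5), $s_k\Lambda(x_k)-a/8\ge\eta/10$. The summands with $s_j=0$ are nonpositive. By (4), each of the others is at most $2\eta x_j-ax_j^3/4\le2\eta\sqrt{8\eta/a}\le6\eta^{7/5}$. The gap is therefore at least $\eta/10-6\eta/160=\eta/16$. ∎

## 5 Lower bounds for DC optimization with convex subproblems

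We now construct a function $h$ that forces the situation of Proposition 10(iii) at every candidate output, until a long list of hidden coordinates has been discovered.

### 5.1 The hard instances

Let $\mathbb V=W\times(\mathbb R^n)^n$, where the second factor is Euclidean with coordinates $w=(w_1,\dots,w_n)$. Let $p_0$ be the origin of $\mathbb V$. In Case I, put $\mathbb M=\mathbb V$. In Case II, let $\mathbb M$ be $\mathcal P(3n^2+2n)$ with its metric tensor divided by $8$. We restore the usual metric at the end.

**Lemma 11.** In both cases, $\mathbb V$ embeds isometrically in $\mathbb M$ as a closed totally geodesic submanifold. The functions $x_i$, and $\langle e,w_j\rangle$ for unit vectors $e$, have smooth convex extensions $x_i$ and $w_{j,e}$ to $\mathbb M$. There is an absolute constant $L\ge1$ such that, for all unit vectors $e_1,\dots,e_n$, the map

$$
(x_0,x_1,\dots,x_n,w_{1,e_1},\dots,w_{n,e_n}):\mathbb B(p_0,3)\to\mathbb R^{2n+1}
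$$

is $L$-Lipschitz.

In Case I, this follows from Lemma 1 and the form of the metric. Case II is proved in the Appendix.

Let $I\ge1$ be the least integer with $2^I\eta\ge a+2\eta$. Thus $I=1$ in Case I, and $I=O(\ln(1/\eta))$ in Case II. Set

$$
K=\Big\lfloor\frac1{16\eta I}\Big\rfloor,\qquad T=KI,\qquad\lambda_0=1,\qquad\lambda_i=1-2^{i-I}\quad(1\le i\le I).
$$

There are $T$ *stages*, grouped into $K$ *blocks*. For $0\le i<I$, the stage $t=(b-1)I+i+1$ has block $b$ and *level* $i$.

The hidden data form an ordered *list* of $N_0=K(m+I)$ entries. For $b=1,\dots,K$ in turn, the list contains $m$ indices $j(b,1),\dots,j(b,m)$, followed by one pair $(j_t,e_t)$ for each stage $t$ of block $b$, in order. All indices are distinct elements of $\{1,\dots,n\}$, and the $e_t\in\mathbb R^n$ are unit vectors. Write

$$
x_{b,0}=1,\qquad x_{b,l}=x_{j(b,l)}\quad(1\le l\le m),\qquad y_t=w_{j_t,e_t}/\sqrt\eta .
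$$

Let $Y$ consist of all $w$ such that $w_{j_t}=\sqrt\eta\,y_te_t$ with $1\ge y_1\ge\dots\ge y_T\ge0$, and all other components vanish. Then $\|w\|\le\frac14$ on $Y$. For a pair $(k,e)$ to be chosen later, the first DC component is

$$
g(p',w)=g_{k,e}(p')\ \text{ on }W_{k,e}\times Y,\qquad g=+\infty\ \text{ elsewhere}.\tag{9}
$$

For a block $b$, and a stage $t$ of block $b$ and level $i$, define

$$
\Phi_b=\sum_{l=1}^m\Big(\eta x_{b,l-1}+(a+\eta)x_{b,l}-\frac{\eta^2}2\Big)_++\eta\Big(x_{b,m}+y_{(b-1)I+1}-\frac\eta2\Big)_+,
$$

$$
H_t=\lambda_i\Phi_b+\eta\min\{i,1\}\,y_t+24\eta\sum_{r<t}\Big(y_r-\frac12\Big),\qquad H=x_0+\max_{1\le t\le T}H_t .
$$

The summands of $\Phi_b$ reveal the coordinates of a block one at a time. The variables $y_t$ record progress, and the factors $\lambda_i$ switch off a finished block.

The function $H$ is convex and nondecreasing in the convex functions of Lemma 11, so it is convex on $\mathbb M$. Its Lipschitz constant in those variables is at most $(1+(a+2\eta)^2m+25^2\eta T)^{1/2}<7$. Hence $H$ is $7L$-Lipschitz on $\mathbb B(p_0,3)$. Also $0\le H(p_0)\le1$.

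With $R=7L\,(5\,d(\cdot,p_0)-8)$, the second DC component is

$$
h=\max\{H,R\}\ \text{ on }\mathbb B(p_0,3),\qquad h=R\ \text{ elsewhere}.\tag{10}
$$

We have $h=H$ at distance less than $4/3$ from $p_0$, and $h=R$ at distance more than $9/4$. Thus $h$ is locally convex, hence convex, and it is $35L$-Lipschitz. Since $g\ge0=g(p_0)$, we also have $\phi(p_0)-\inf\phi\le7L$.

**Lemma 12.** Let $p=(x,w)\in\operatorname{dom}g_0\times Y$ satisfy $y_T\le\frac78$. Then there is an index $k$ such that, for every unit vector $e$, the function (9) satisfies $\operatorname{gap}_g(p,s)\ge\eta/16$ for all $s\in\partial h(p)$.

*Proof.* Call $s\in\partial h(p)$ a *candidate* if the supremum in Definition 3, restricted to $z\in\Sigma\times Y$, is less than $\eta/16$. This notion does not depend on $(k,e)$. Only candidates need to be considered, and if there is none then any $k$ works.

Let $s$ be a candidate. Call a stage *active* if it attains the maximum defining $H(p)$. The restriction of $s$ to $T_p\mathbb V$ has the form

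$$
\mathrm dx_0+\sum_js_j\,\mathrm dx_j+\sum_r\sigma_r\,\mathrm dy_r .
$$

Here $(s_j,\sigma_r)$ is a convex combination, with weights $\pi_t$, of subgradients of the active $H_t$, viewed as piecewise linear functions of $(x,y)$. In particular, $0\le s_j\le a+2\eta$ and $\sigma_r\ge0$.

Test the gap by raising all $y_r$ to $1$. This gives $\sum_r\sigma_r(1-y_r)<\eta/16$, and so

$$
\sigma_r\ge\eta/2\quad\Longrightarrow\quad y_r>\tfrac78.\tag{11}
$$

Testing it at $(0,w)$ and using Proposition 10(ii) gives $\sum_j(a+2\eta-s_j)x_j<2\eta$. All terms of this sum are nonnegative. We also have

$$
\Phi_b\le(a+2\eta)\sum_{l=1}^mx_{b,l}+2\eta.\tag{12}
$$

Suppose that $\Phi_b$ has coefficient at most $\lambda\in[0,1]$ in a set of stages of total weight at least $\frac12$. Then $a+2\eta-s_j\ge\frac12(1-\lambda)(a+2\eta)$ for $j=j(b,1),\dots,j(b,m)$. Consequently,

$$
(1-\lambda)\Phi_b\le6\eta.\tag{13}
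$$

Let $t$ be the first stage with $\pi_1+\dots+\pi_t\ge\frac12$. It is active, and the stages $t,\dots,T$ have total weight at least $\frac12$.

We claim that *a stage $r\le t$ with $y_r>\frac78$ is inactive*. Such a stage has $r<T$. Let $b$ and $i$ be its block and level. If $i=0$, then (12) and the choice of $I$ give $(\lambda_0-\lambda_1)\Phi_b\le\eta/2+2\eta$. If $i\ge1$, then $\lambda_i-\lambda_{i+1}=1-\lambda_i$, and (13) applies with $\lambda=\lambda_i$ to the stages $r,\dots,T$. In both cases $(\lambda_i-\lambda_{i+1})\Phi_b\le6\eta$. Since $\lambda_I=0$ and every $\Phi_{b'}$ is nonnegative,

$$
H_{r+1}-H_r\ge24\eta(y_r-\tfrac12)-\eta-(\lambda_i-\lambda_{i+1})\Phi_b>9\eta-7\eta>0 .
$$

This proves the claim.

For $r<t$ we have $\sigma_r\ge12\eta$. By (11) and the claim, these stages are inactive, so $\pi_t\ge\frac12$. Since $t$ is active, the claim gives $y_t\le\frac78$, and then (11) gives $\sigma_t<\eta/2$. It follows that $t$ has level $0$ and that, with $b$ its block,

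$$
x_{b,m}+y_t\le\eta/2.\tag{14}
$$

Indeed, otherwise $\partial H_t/\partial y_t=\eta$ near $p$, and $\sigma_t\ge\pi_t\eta\ge\eta/2$.

By (14) and the definition of $Y$, we have $y_r\le\eta/2$ for all $r\ge t$. By (13) with $\lambda=0$, we have $\Phi_{b'}\le6\eta$ for $b'\ne b$. Therefore

$$
H_r-H_t\le7\eta+24\eta(\tfrac\eta2-\tfrac12)<0\qquad(r>t).
$$

So $t$ is the only active stage. In particular, $t$ does not depend on the candidate $s$, and at most $m$ of the $s_j$ are nonzero.

By (14), there is a first $l\ge1$ with $x_{b,l}\le\eta/2$. Set $k=j(b,l)$. Since $x_{b,l-1}>\eta/2$ and $x_{b,l}\ge0$, the $l$-th summand of $\Phi_b$ is positive at $p$. Hence $s_k\ge a+\eta$ for every candidate. Proposition 10(iii), applied with $w$ fixed, completes the proof. ∎

### 5.2 Complexity analysis

We can now prove the main results. Both refer to instances satisfying (A1)–(A3) and to the deterministic methods of Definition 4.

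**Theorem 13.** There is an absolute constant $c>0$ with the following property. For all small $\varepsilon>0$, there is a homogeneous Hadamard manifold with curvature in $[-1,0]$ and dimension polynomial in $1/\varepsilon$, on which no method that makes fewer than $c\,\varepsilon^{-3/2}$ queries succeeds. This holds even if $g$ is known to be the indicator of a compact convex set.

**Theorem 14.** There is an absolute constant $c>0$ with the following property. For all small $\varepsilon>0$, there is $\nu$, polynomial in $1/\varepsilon$, such that no method on $\mathcal P(\nu)$ that makes fewer than $c\,\varepsilon^{-7/5}/\ln(1/\varepsilon)$ queries succeeds.

*Proof of Theorems 13 and 14.* We use Case I and Case II, respectively, with $\eta=600L\varepsilon$ and $n=\lceil\eta^{-9}\rceil$. The length $N_0\ge Km$ of the list is at least the asserted bound, and $N_0\le\eta^{-2}$.

Consider a method that makes fewer than $N_0$ queries. We construct a pair (9)–(10), and valid answers, for which its output $\hat p$ either lies outside $\operatorname{dom}g$ or has gap at least $\eta/16$ for every $s\in\partial h(\hat p)$.

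This suffices. Dividing $g$ and $h$ by the known constant $35L$ does not change the query model. It gives (A1)–(A3), and the gap remains at least $\eta/(560L)>\varepsilon$. In Case II, $\operatorname{dom}g\subset\mathbb B(p_0,1/\sqrt8)$. Restoring the usual metric of $\mathcal P(\nu)$ multiplies distances by $\sqrt8$, so (A2) still holds, and convexity and gaps are unchanged.

*Choice of the list.* Call an index $j$ *small* at $p$ if $|x_j(p)|\le\eta^3$ and $|w_{j,e}(p)|\le\eta^3$ for all unit vectors $e$. By Lemma 11, at most $9L^2\eta^{-6}$ indices fail to be small at a given $p\in\mathbb B(p_0,3)$.

With each answer to a query (Q2) we record a tangent vector $\zeta$, specified below. On receiving query number $\ell$, and before answering it, we fix entry $\ell$ of the list by two rules.

- Its index $j$ is unused, and is small at all points of $\mathbb B(p_0,3)$ submitted so far, including the current one.
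- If the entry is a pair, its unit vector is orthogonal to the $w_j$-components of all recorded vectors and of all submitted points that lie in $\mathbb V$.

When the method stops, we count $\hat p$ as submitted and fix the remaining entries by the same rules. These choices are possible for small $\eta$, since $9L^2\eta^{-8}+N_0<n$.

The last entry is fixed after $\hat p$ is known. If $\hat p\in\operatorname{dom}g_0\times Y$, then $y_T(\hat p)\le\eta^2$, and we take $k$ from Lemma 12. Otherwise we take any $k$. Finally, we choose a unit vector $e$ orthogonal to the $u_k$-components of all recorded vectors and of all submitted points that lie in $\mathbb V$. This defines $g$ and $h$.

If $\hat p\in\operatorname{dom}g$, then $u_k(\hat p)$ is both parallel and orthogonal to $e$. So $\hat p\in\operatorname{dom}g_0\times Y$, and Lemma 12 gives the required gap. It remains to show that query $\ell$ can be answered from the first $\ell$ entries, correctly for the final $g$ and $h$.

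Let $Y_\ell$ be the part of $Y$ where $y_t=0$ for every stage whose pair comes after position $\ell$. This set is determined by the first $\ell$ entries.

*Answers to (Q1).* Let $p$ be the submitted point. By the orthogonality rules, $g(p)=g_0(x)$ if $p=(x,w)\in\Sigma\times Y_\ell$, and $g(p)=+\infty$ otherwise. If $p\notin\mathbb B(p_0,3)$, then $h=R$ near $p$.

Suppose that $p\in\mathbb B(p_0,3)$. Then all entries in positions $\ell,\dots,N_0$ have indices that are small at $p$. Let $t$ be the first stage whose pair has position at least $\ell$, and let $b$ be its block. At $p$ we have $|y_r|\le\eta^2$ for $r\ge t$, and $\Phi_{b'}\le\eta$ for $b'>b$. Since $\Phi_b\ge0$ and the $\lambda_i$ decrease,

$$
H_r-H_t\le\eta+2\eta^3+24\eta(\eta^2-\tfrac12)<0\qquad(r>t).
$$

Hence $H=x_0+\max_{r\le t}H_r$ near $p$.

If entry $\ell$ is a pair, it is the pair of stage $t$, and this expression involves only the first $\ell$ entries. If entry $\ell$ is an index $j(b,l)$, then $t$ has level $0$. The summands of $\Phi_b$ after the $l$-th have negative arguments at $p$, so they vanish nearby. In both cases, the first $\ell$ entries determine $h$ near $p$, and hence $h(p)$ and $\partial h(p)$.

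*Answers to (Q2).* Given $\psi$, we return a minimizer $q=(\bar x,\bar w)$ of $g_0(x)+\psi(x,w)$ over $\Sigma\times Y_\ell$. By convexity of $g_0$ and minimality of $q$,

$$
g_0(x)-g_0(\bar x)+\max_{\zeta\in\partial\psi(q)}\langle\zeta,(x-\bar x,w-\bar w)\rangle\ge0\qquad\text{on }\operatorname{dom}g_0\times Y_\ell .
$$

Since $\partial\psi(q)$ is compact and convex, the minimax theorem gives a single $\zeta\in\partial\psi(q)$ for which this inequality holds at all such $(x,w)$. We record this $\zeta$. Let $\zeta_\Sigma$ and $\zeta_w$ be its components along $\Sigma$ and along the Euclidean factor. Then

$$
-\zeta_\Sigma\in\partial g_0(\bar x),\qquad\langle\zeta_w,w-\bar w\rangle\ge0\quad(w\in Y_\ell).
$$

By Lemma 2, $-\zeta_\Sigma\in\partial g_{k,e}(\bar x)$. The second inequality extends to all $w\in Y$. Indeed, deleting the later coordinates maps $Y$ into $Y_\ell$, and their directions are orthogonal to $\zeta_w$. By the choice of $e$, the projection of $\zeta$ onto $T_{\bar x}W_{k,e}$ equals $\zeta_\Sigma$. Thus every $p=(p',w)\in\operatorname{dom}g$ satisfies

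$$
\psi(p)-\psi(q)\ge\langle\zeta_\Sigma,\log_{\bar x}p'\rangle+\langle\zeta_w,w-\bar w\rangle\ge g(q)-g(p).
$$

So $q$ minimizes $g+\psi$ on $\mathbb M$.

All answers are therefore valid for the single pair $(g,h)$. Being deterministic, the method returns $\hat p$ when it receives them. In Case I, $g$ is the indicator of $\widehat C\times Y$, which proves the last assertion of Theorem 13. ∎

**Remark 1.** In [3, 9], both components are made $\sigma$-strongly convex by adding $\frac\sigma2d^2(\cdot,p_0)$. Each query to the modified pair can be answered with one query to the original pair, and the gap changes by at most $3\sigma$. Applying Theorems 13 and 14 with accuracy $2\varepsilon$ shows that they persist after this modification whenever $\sigma\le\varepsilon/3$. They make no assertion when $\sigma$ is fixed and $\varepsilon\to0$.

## 6 Conclusions

Under (A1)–(A3), the optimal dimension-free number of queries for reaching DC gap $\varepsilon$ with deterministic methods and convex subproblems is $\Theta(\varepsilon^{-3/2})$. The exponent $2$ of the Busemann DCA can be lowered to $3/2$ by truncating the Busemann function, and no other choice of convex subproblems lowers it further. Convex subproblems and the rate $O(\varepsilon^{-1})$, which the Euclidean DCA offers together, are thus incompatible on general Hadamard manifolds, and already on positive definite matrices.

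Three questions remain open. On $\mathcal P(\nu)$, the optimal exponent lies between $7/5$ and $3/2$. Our constructions use large flats, so they give no lower bound on hyperbolic space itself. Finally, the hidden direction is chosen after the output is known, so the proof does not cover randomized methods.

## 7 Appendix

*Proof of Lemma 11 in Case II.* Let $\mathrm J=\operatorname{Diag}(1,\dots,1,-1)$ have size $n+2$. Realize $\mathbb H^{n+1}$ as $\{q:\ q^T\mathrm Jq=-1,\ q_{n+2}>0\}$, with horospherical coordinate $\rho=\ln(q_1+q_{n+2})$. Define

$$
X(q)=\mathrm J+2qq^T .
$$

The base point $(0,\dots,0,1)$ is sent to the identity, and $X(Aq)=AX(q)A^T$ for every Lorentz transformation $A$.

A unit-speed geodesic through the base point is the orbit of $\operatorname{Exp}(tZ)$, where $Z$ is symmetric with nonzero eigenvalues $1$ and $-1$. Its image is $\operatorname{Exp}(2tZ)$, a geodesic of $\mathcal P(n+2)$ with speed $\sqrt8$ in the usual metric. By equivariance, $X$ is an isometric and totally geodesic embedding for the metric divided by $8$. The same holds for the map $t\mapsto\operatorname{Diag}(\mathrm e^{2t},\mathrm e^{-2t})$ from $\mathbb R$ to $\mathcal P(2)$. Block diagonal matrices with $n$ blocks of the first kind and $n^2$ of the second embed $\mathbb V$ in $\mathbb M$, with $p_0$ sent to the identity.

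The Euclidean unit vector $v=(1,0,\dots,0,1)^T/\sqrt2$ satisfies $v^TX(q)v=\mathrm e^{2\rho}$. Make an orthogonal change of basis in each large block so that $v$ becomes a coordinate vector. Then each $x_j$, each scalar coordinate of $w$, and the negative of each scalar coordinate of $w$ is the restriction of one of the functions

$$
\chi_i(X)=\tfrac12\ln X_{ii},
$$

with distinct values of $i$. These functions are convex on $\mathcal P(\nu)$, because along a geodesic $X_{ii}$ is a nonnegative combination of exponentials.

Extend $x_j$ by the corresponding $\chi_i$. Extend $\langle e,w_j\rangle$ by $\sum_l|e^{(l)}|\,\chi_{i(l)}$, where $\chi_{i(l)}$ extends the $l$-th coordinate of $w_j$ or its negative, according to the sign of the $l$-th coordinate $e^{(l)}$ of $e$. These extensions are smooth and convex. The map in Lemma 11 is the composition of $\chi=(\chi_i)$ with a linear map of norm at most one.

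On $\mathbb B(p_0,3)$, the eigenvalues of $X$ lie in $[1/\kappa,\kappa]$, where $\kappa=\mathrm e^{3\sqrt8}$. For a tangent vector $V$ at such a point,

$$
\sum_i\mathrm d\chi_i(V)^2=\frac14\sum_i\frac{V_{ii}^2}{X_{ii}^2}\le\frac{\kappa^2}4\operatorname{tr}V^2\le\frac{\kappa^4}4\operatorname{tr}(X^{-1}VX^{-1}V).
$$

Since the ball is convex, $L=\sqrt2\,\kappa^2$ works for the scaled metric. ∎
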